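# WHICH TARGETS AND PROBE BUDGETS FORCE A SPHERICAL ACTIVATION LAW?

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance placement is known to minimize the expected maximum edit response at all targets and all iid probe budgets only when the symmetrized whitened activation law is spherical. We determine exactly which sets of targets and budgets force this conclusion. The budgets must have a divergent reciprocal sum. For general laws, the targets must be dense among directions. For laws with a density and an exponential moment, the targets need only lie outside the zero set of any single nonzero homogeneous polynomial, and one random target suffices almost surely. The budget condition is sharp in a strong sense. Every set of integers with a convergent reciprocal sum is the exact set of budgets at which covariance placement is optimal for all targets, for some law with identity covariance. The law can be bounded and log-concave, or an arbitrarily small strongly log-concave perturbation of the Gaussian. We also find the best possible lower bound on the worst-target risk ratio in terms of directional anisotropy. On published measurements at 128 probes, it raises the certified floor from 1.404 to 1.97.

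## 1 Introduction

Knowledge editors such as ROME (Meng et al., 2022) place an update so that its mean squared response on unrelated inputs is small. Anonymous (2026) asked when this placement also minimizes the expected largest response among $M$ iid probes. Their main theorem states that it does so for every target and every $M$ if and only if the whitened law is spherical after multiplication by a random sign. They also show that the budget $M=1$ alone does not force sphericity.

This leaves a wide gap. The theorem does not say whether optimality at the prime budgets, at the powers of two, or on a small cap of targets carries over to the remaining targets and budgets. We settle the question for every set of targets and every set of budgets. The primes suffice and the powers of two do not. A small cap suffices for sub-Weibull laws exactly when the tail index is at least one.

- **A complete classification.** We give necessary and sufficient conditions for a target set and a budget set to force sphericity, for general laws and in each sub-Weibull class of densities (Theorem 1).
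- **Every sparse budget set occurs.** The budgets at which covariance placement is optimal for all targets form either all of $\mathbb N$ or a set with a convergent reciprocal sum. There is no other restriction, even for bounded log-concave laws (Theorem 2). This construction is the main technical contribution.
- **One random target.** Under an exponential moment, almost every single target detects a nonspherical law (Theorem 3).
- **The exact quantitative converse.** We compute the largest anisotropy compatible with a given worst-target risk ratio (Theorem 4).

## 2 Problem Setup

We use the whitened feasible coordinates of Anonymous (2026). A probe is a random vector $X\in\mathbb R^p$ with $p\ge2$. We always assume that $\mathbb E\|X\|_2<\infty$ and that $X$ is not concentrated on a proper linear subspace. The law is *whitened* if it has mean zero and covariance $I$. For iid copies $X_i$ and a budget $M\in\mathbb N=\{1,2,\dots\}$, the risk
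$$R_M(z)=\mathbb E\max_{i\le M}|z^\top X_i|$$
is a norm. At a target $a\ne0$, covariance placement selects $z_\Sigma=a/\|a\|_2^2$. Its risk ratio, its worst-target ratio and the directional variation are
$$\kappa_M(a)=\frac{R_M(z_\Sigma)}{\min_{a^\top z=1}R_M(z)},\qquad \kappa_M=\sup_{a\neq0}\kappa_M(a),\qquad C_M=\frac{\max_{\|u\|_2=1}R_M(u)}{\min_{\|u\|_2=1}R_M(u)}.$$

**Forcing sphericity.** Let $\varepsilon$ be an independent uniform sign. If $\varepsilon X$ is spherical, that is, orthogonally invariant in law, then each $R_M$ is a multiple of the Euclidean norm and every ratio equals one. Let $\mathcal T\subseteq\mathbb R^p\setminus\{0\}$ and $\mathcal B\subseteq\mathbb N$. We say that $(\mathcal T,\mathcal B)$ *forces sphericity* in a class of laws if, within that class,
$$\kappa_M(a)=1\ \text{ for all }a\in\mathcal T,\ M\in\mathcal B\quad\Longrightarrow\quad \varepsilon X\text{ is spherical}.$$
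Covariance placement is then optimal at every other target and budget as well.

**Tails and target sets.** A law is *sub-Weibull-$\theta$* if $\mathbb E\exp((\|X\|_2/K)^\theta)<\infty$ for some $K>0$. The set $\mathcal T$ is *dense in direction* if the lines through its points have a dense union. It is *Zariski dense in direction* if no nonzero homogeneous polynomial vanishes on all of $\mathcal T$.

## 3 When Partial Optimality Forces Sphericity

**Theorem 1 (Classification of targets and budgets).**

1. *In the class of all laws, $(\mathcal T,\mathcal B)$ forces sphericity if and only if*
$$\sum_{M\in\mathcal B}\frac1M=\infty\quad\text{and}\quad\mathcal T\text{ is dense in direction}.$$
*The same criterion holds in the class of whitened sub-Weibull-$\theta$ laws with a density, for each $0<\theta<1$.*

2. *For each $\theta\ge1$, in the class of whitened sub-Weibull-$\theta$ laws with a density, $(\mathcal T,\mathcal B)$ forces sphericity if and only if*
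$$\sum_{M\in\mathcal B}\frac1M=\infty\quad\text{and}\quad\mathcal T\text{ is Zariski dense in direction}.$$
*The same criterion holds in the class of whitened log-concave laws, with or without the requirement of bounded support.*

Theorem 1 of Anonymous (2026) is the case $\mathcal T=\mathbb R^p\setminus\{0\}$, $\mathcal B=\mathbb N$ of part 1. Part 2 admits every nonempty open set of targets. In the plane it admits every infinite set of directions.

Necessity of the budget condition comes from a stronger statement.

**Theorem 2 (Prescribed optimal budgets).** *Let $\sum_{M\in\mathcal B}1/M<\infty$. Let $f_0$ be a radial Schwartz density with covariance $I$ that is positive on the closed ball of radius $r>0$. For every integer $k\ge2$ and every $\delta>0$, there is an even $C^k$ function $g$, supported in that ball and with $\|g\|_{C^k}\le\delta$, such that $f_0+g$ is a whitened probability density and*
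$$\{M\in\mathbb N:\kappa_M=1\}=\mathcal B .$$

If $f_0$ is the standard Gaussian density and $\delta$ is small, then $\nabla^2\log(f_0+g)\preceq-I/2$. For a bounded example take
$$f_0(y)\propto\exp\Big(-\frac1{1-\|y\|_2^2/\varrho^2}\Big)\mathbf 1\{\|y\|_2<\varrho\},\tag{1}$$
with $\varrho$ chosen to give covariance $I$, and take $r<\varrho$. This density is strongly log-concave, so $f_0+g$ is log-concave for small $\delta$. For instance, some bounded log-concave law makes covariance placement optimal for all targets at $M=1,2,4,8,\dots$ and at no other budget.

The scalar Müntz theorem supplies distinct real laws with equal expected maxima on $\mathcal B$. Theorem 2 needs a whole family of such laws that are the projections of one random vector. Being a family of projections is a linear constraint on distribution functions, while the risks are linear in quantile functions. We meet both constraints by an iteration that adds small oscillations on successive disjoint intervals. Convergence of $\sum1/M$ lets all these intervals fit in a bounded range (Section B).

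**Theorem 3 (One random target).** *Suppose $\mathbb Ee^{c\|X\|_2}<\infty$ for some $c>0$ and $\varepsilon X$ is not spherical. Then, for Lebesgue-almost every $a$,*
$$\sum_{M:\ \kappa_M(a)=1}\frac1M<\infty .$$

No density is assumed here. The statement fails in every sub-Weibull class with $\theta<1$ (Section A.3).

### 3.1 The exact cost of anisotropy

For $\kappa\ge1$ put
$$\Gamma(\kappa)=\inf_{N\in\mathbb N,\ N\ge2}\ \frac{\kappa^{N-1}}{\cos^N(\pi/2N)} .$$
Then $\Gamma(1)=1$ and $\Gamma(\kappa)\le2\kappa$. For a norm $R$, define $\kappa_R$ and $C_R$ as in Section 2 with $R$ in place of $R_M$.

**Theorem 4 (Exact quantitative converse).** *Every norm $R$ on $\mathbb R^p$ satisfies*
$$\kappa_R\le C_R\le\Gamma(\kappa_R).$$
*For every $p\ge2$ and $\kappa\ge1$, some norm has $(\kappa_R,C_R)=(\kappa,\Gamma(\kappa))$. For each fixed $M$, this pair is a limit of the pairs $(\kappa_M,C_M)$ of finitely supported whitened laws in the plane.*

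The upper bound in Theorem 2 of Anonymous (2026) equals $\kappa_R\Gamma(\kappa_R)$, which is quadratic for large $\kappa_R$. That bound also covers nonconvex gauges. Every $R_M$ is convex, and convexity removes exactly one factor of $\kappa_R$. Inverting gives the optimal floor
$$\kappa_M\ \ge\ \sup_{N\ge2}\big(C_M\cos^N(\pi/2N)\big)^{1/(N-1)}\ \ge\ C_M/2.\tag{2}$$

Table 1: The exact converse raises every reported median floor on real activations. The first two rows are fitting-bank medians from Table 1 of Anonymous (2026). The last row applies (2) to the first.

| | $M=32$ | $M=128$ | $M=512$ |
|---|---|---|---|
| Measured directional variation | 2.28 | 3.94 | 6.39 |
| Earlier floor | 1.140 | 1.404 | 1.787 |
| Floor from Theorem 4 | **1.217** | **1.970** | **3.195** |

## 4 Related work

The closest work is Anonymous (2026), from which we take the problem and the argument of chaining along a great circle. Expected maxima determine a real law (Hoeffding, 1953), and so does any subsequence with a divergent reciprocal sum (Hill & Spruill, 1994). Expected convex hulls play the same role for vectors (Vitale, 1987; Molchanov & Turin, 2021). Sufficiency in part 1 of Theorem 1 is a short combination of these ideas.

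Eaton (1986) characterizes spherical laws by linear regression along every direction, and Albisetti et al. (2020) build a test on this. Proposition 6 connects that condition to placement at a single target. The use of homogeneous polynomials and of one random direction follows the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007), which assumes equality of projected laws. Our target counterexamples are Fourier perturbations of the kind used in that literature (Bélisle et al., 1997).

The proof of Theorem 2 borrows from Nash (1954) the idea of cancelling an error with the quadratic effect of an oscillation. Lemma 11 is a finite-degree relative of the Remez inequality for Müntz spaces (Borwein & Erdélyi, 1997). We prove the version we need.

Theorem 4 concerns approximately orthogonality-preserving maps with a Euclidean domain. Khurana (2024) obtains $C_R\le12\kappa_R+3$ from a result for arbitrary normed domains. Zhang et al. (2014) give the sharp bound when both norms come from inner products.

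## 5 Conclusion

Optimality of covariance placement spreads from a set of budgets to all budgets exactly when the reciprocal sum diverges. Below that threshold every pattern occurs, even arbitrarily close to the Gaussian. In particular, no finite list of budgets certifies exact optimality at any further budget. The required targets depend on the tails, with a transition at sub-Weibull index one. At a fixed budget, (2) is the best dimension-free floor that directional variation can supply.

## References

Isaia Albisetti, Fadoua Balabdaoui, and Hajo Holzmann. Testing for spherical and elliptical symmetry. arXiv:2004.13151, 2020.

Anonymous. When does covariance minimize the expected maximum edit response? Submission to ICLR 2027, 2026.

Claude Bélisle, Jean-Claude Massé, and Thomas Ransford. When is a probability measure determined by infinitely many projections? *Annals of Probability*, 25:767–786, 1997.

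Peter Borwein and Tamás Erdélyi. Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces. *Journal of the American Mathematical Society*, 10:327–349, 1997.

Juan Antonio Cuesta-Albertos, Ricardo Fraiman, and Thomas Ransford. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20:201–209, 2007.

Morris L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20:272–276, 1986.

Sigurdur Helgason. *The Radon Transform*. Birkhäuser, 2nd edition, 1999.

Theodore P. Hill and M. C. Spruill. On the relationship between convergence in distribution and convergence of expected extremes. *Proceedings of the American Mathematical Society*, 121:1235–1243, 1994. Erratum, 128:625–626, 2000.

Wassily Hoeffding. On the distribution of the expected values of the order statistics. *Annals of Mathematical Statistics*, 24:93–100, 1953.

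Albert E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9:29–32, 1934.

Divya Khurana. On approximately orthogonality preserving and reversing operators. arXiv:2409.12546, 2024.

Kevin Meng, David Bau, Alex Andonian, and Yonatan Belinkov. Locating and editing factual associations in GPT. In *NeurIPS*, 2022.

Ilya Molchanov and Riccardo Turin. Convex bodies generated by sublinear expectations of random vectors. *Advances in Applied Mathematics*, 131:102251, 2021.

John Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

Richard A. Vitale. Expected convex hulls, order statistics, and Banach space probabilities. *Acta Applicandae Mathematicae*, 9:97–102, 1987.

Ye Zhang, Yanni Chen, Don Hadwin, and Liang Kong. A note on linear approximately orthogonality preserving mappings. arXiv:1409.7781, 2014.

**Guide to the appendices.** Section A proves Theorems 1 and 3, given Theorem 2. Section B proves Theorem 2. Section C proves Theorem 4 and is independent of the other two. Both use its consequence that $\kappa_M=1$ if and only if $R_M$ is constant on the unit sphere.

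## A Targets and budgets that force sphericity

### A.1 Optimality at one target

**Lemma 5 (Müntz).** *Let $f\in L^1(0,1)$ and $\sum_{M\in\mathcal B}1/M=\infty$. If $\int_0^1f(t)t^{M-1}dt=0$ for all $M\in\mathcal B$, then $f=0$ almost everywhere.*

*Proof.* The function $\zeta\mapsto\int_0^1f(t)t^\zeta dt$ is bounded and holomorphic on $\operatorname{Re}\zeta>0$. Its zeros violate the Blaschke condition, so it vanishes identically. All moments of $tf(t)$ are then zero, and $f=0$. □

Put $Y=\varepsilon X$, which has the same risks as $X$, and let $Y'$ be an independent copy. Call $a$ *tie-free* if $\Pr(a^\top Y=a^\top Y',\ Y\ne Y')=0$. By Fubini's theorem, almost every $a$ is tie-free. If $X$ has a density, every $a\neq0$ is tie-free.

**Proposition 6 (Single-target criterion).** *Consider the condition*
$$\mathbb E[w^\top Y\mid a^\top Y]=0\quad\text{for every }w\perp a.\tag{3}$$
*It implies $\kappa_M(a)=1$ for all $M$. Conversely, it holds if $a$ is tie-free and $\kappa_M(a)=1$ on a set of budgets with a divergent reciprocal sum.*

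*Proof.* Take $\|a\|_2=1$. The feasible points are $a+w$ with $w\perp a$. Under (3), Jensen's inequality conditional on $(a^\top Y_i)_{i\le M}$ gives $R_M(a+w)\ge R_M(a)$.

For the converse put $S=|a^\top Y|$ and $W=\operatorname{sgn}(a^\top Y)Y$. Since $Y$ is symmetric and $a$ is tie-free, almost surely $a^\top Y_i=\pm a^\top Y_j$ implies $Y_i=\pm Y_j$ with the same sign, for $i\ne j$. Hence $S_i=S_j$ implies $W_i=W_j$. If $S_i=S_j=0$, both signs apply and $Y_i=0$. It follows that $\Pr(S=0,\,Y\ne0)=0$.

Let $i_*$ be the first index that maximizes $S_i$. Almost surely, $\max_i|z^\top Y_i|=z^\top W_{i_*}$ for all $z$ near $a$. This maximum is Lipschitz in $z$ with the integrable constant $\max_i\|Y_i\|_2$. Dominated convergence gives $\nabla R_M(a)=\mathbb EW_{i_*}$.

Fix $w\perp a$. Let $h(s)=\mathbb E[w^\top W\mid S=s]$, and let $Q$ be the quantile function of $S$. Conditioning on $S_1,\dots,S_M$ gives
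$$w^\top\nabla R_M(a)=\mathbb E\,h\big(\max_iS_i\big)=M\int_0^1h(Q(t))\,t^{M-1}dt .$$
The left side is zero when $\kappa_M(a)=1$, and $h\circ Q$ is integrable. Lemma 5 gives $h(S)=0$ almost surely. For a bounded odd Borel function $\phi$, we get $\mathbb E[w^\top Y\,\phi(a^\top Y)]=\mathbb E[h(S)\phi(S)]=0$. For even $\phi$ the expectation vanishes by symmetry. This proves (3). □

**Lemma 7.** *If $X$ has an exponential moment and $Y$ is not spherical, then some nonzero homogeneous polynomial vanishes at every target that satisfies (3).*

*Proof.* Let $\mu_j(z)=\mathbb E(z^\top Y)^{2j}$. If every $\mu_j$ were radial, then $Y$ and $OY$ would have equal moments for each orthogonal $O$. The exponential moment would make their laws equal. So some $\mu_j$ is not radial, and one of the homogeneous polynomials $z_i\partial_l\mu_j-z_l\partial_i\mu_j$ is nonzero. Its value at $a$ is $2j\,\mathbb E[(a^\top Y)^{2j-1}w^\top Y]$ with $w=a_ie_l-a_le_i\perp a$. This is zero under (3). □

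### A.2 Sufficiency

*Proof of sufficiency in Theorem 1.* For part 1, write $\kappa_M(a)=R_M(a)R_M^*(a)/\|a\|_2^2$, where $R_M^*$ is the dual norm. This is continuous and invariant under scaling of $a$. Density gives $\kappa_M=1$, so $R_M$ is constant on the sphere for $M\in\mathcal B$. If $Q_u$ is the quantile function of $|u^\top X|$, then $R_M(u)=M\int_0^1Q_u(t)t^{M-1}dt$. Lemma 5 gives $Q_u=Q_v$ almost everywhere for all unit $u,v$. The symmetric variables $u^\top Y$ therefore share one law, and the characteristic function of $Y$ is radial.

For part 2, each law in the stated classes has a density and an exponential moment. Proposition 6 gives (3) on $\mathcal T$. Lemma 7 and Zariski density show that $Y$ is spherical. □

*Proof of Theorem 3.* If the sum diverges at $a$, then $a$ either is not tie-free or is a zero of the polynomial in Lemma 7. Both sets are Lebesgue null. □

### A.3 Necessity

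If $\sum_{M\in\mathcal B}1/M<\infty$, Theorem 2 with the density (1) gives a counterexample in every class of Theorem 1. It remains to treat the target conditions.

We use the following observation. Suppose a symmetric integrable law has characteristic function $\phi_0+\psi$, where $\phi_0$ is a radial $C^1$ function and $\nabla\psi=0$ on the line $\mathbb Ra$. Then $\mathbb E[w^\top X\,e^{ita^\top X}]=0$ for all real $t$ and all $w\perp a$. Fourier uniqueness gives (3), so $\kappa_M(a)=1$ for all $M$.

**Targets that are not dense.** Fix $\theta<1$. Choose a unit vector $\xi_0$ and a closed ball $U$ around it, of radius below $1/2$, that misses every line through $\mathcal T$. There is a real even smooth $\psi$, supported in $U\cup(-U)$, with $\psi(\xi_0)>0$ and with inverse Fourier transform satisfying $|\check\psi(y)|\le Ce^{-\|y\|_2^\theta}$. A symmetrized Gevrey cutoff of order strictly between $1$ and $1/\theta$ has these properties (see also Ingham, 1934).

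Take $f_0\propto e^{-\|y\|_2^\theta}$. Since $\psi$ vanishes near zero, $f_0+\eta\check\psi$ has the mass and covariance of $f_0$. For small $\eta>0$ it is a symmetric sub-Weibull-$\theta$ density, and a dilation whitens it. It is not spherical, because $\psi$ is not radial. Covariance placement is optimal at all budgets on every line that misses $U$. These lines include those through $\mathcal T$. They also cover an open set, so Theorem 3 fails for this law.

**Targets that are not Zariski dense.** Let a nonzero real homogeneous polynomial $q$ vanish on $\mathcal T$. Multiplying by $\xi_1^2$, we may assume that $\deg q\ge2$ and $q(e_2)=0$. Let $f_0$ be (1), and let $\chi\ge0$ be a nonzero smooth radial function supported in a smaller ball. The even function $g=q(\partial)^2\chi$ has Fourier transform $\pm q^2\hat\chi$.

This transform vanishes to order at least four at zero, and its gradient vanishes on each line through $\mathcal T$. It is not radial, because it vanishes on $\mathbb Re_2$ without vanishing identically. For small $\eta>0$, the density $f_0+\eta g$ is therefore whitened, log-concave, boundedly supported and nonspherical, with $\kappa_M(a)=1$ on $\mathcal T\times\mathbb N$. This completes the proof of Theorem 1. □

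## B Laws with a prescribed set of optimal budgets

Fix the data of Theorem 2. We may assume that $\delta$ is below the minimum of $f_0$ on the ball of radius $r$. Constants $c,C>0$ depend only on $p,k,f_0,r$. The letter $u$ denotes a unit vector. Put
$$m=k+p+2,\qquad \nu=m+1,\qquad D=2\nu+3 .$$
Let $P$ be the distribution function of $|u^\top X|$ under $f_0$. It is smooth on $[0,\infty)$ and independent of $u$, and $c\le P'\le C$ on $[0,r]$. We will replace $P$ by $P+G_u$, so that
$$R_M(u)=\int_0^\infty\big[1-(P(t)+G_u(t))^M\big]\,dt.\tag{4}$$

### B.1 Perturbing all projections at once

We use Helgason's range and support theorems for the Radon transform (Helgason, 1999, Ch. I, §2). Let $\sigma\in C_c^\infty(S^{p-1}\times\mathbb R)$ satisfy $\sigma(-u,-t)=\sigma(u,t)$ and vanish for $|t|>r$. Suppose that, for every $j\ge0$, the moment $\int\sigma(u,t)t^jdt$ is the restriction of a homogeneous polynomial of degree $j$ in $u$. Then $\sigma(u,t)=\int_{u^\top y=t}g$ for a unique smooth $g$ supported in the ball of radius $r$.

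**Lemma 8 (Lifting).** *Let $L\ge2$ be even, and let $A$ be an even polynomial of degree at most $L$. Let $\omega\in C_c^\infty((0,r))$ satisfy $\int t^j\omega=0$ for odd $j<L$. There is an even smooth $g$, supported in the ball of radius $r$, with zero mass and zero second moments, such that for all $t\ge0$*
$$\int_{|u^\top y|\le t}g(y)\,dy=A(u)\omega(t),\qquad \|g\|_{C^k}\le C\max_u|A(u)|\,\|\omega\|_{C^m}.$$

We call $g$ the *lift* of $A\omega$.

*Proof.* Take $\sigma(u,t)=\frac12A(u)\omega'(|t|)$. Its odd moments and its zeroth moment vanish. For even $j\ge2$ its moment is $-jA(u)\int t^{j-1}\omega$, which vanishes when $j\le L$. When $j>L$, multiplying the homogeneous parts of $A$ by powers of $\|u\|_2^2$ makes it homogeneous of degree $j$. Helgason's theorems give $g$, with the stated support, mass and second moments.

For $\rho\ge0$ we have $\hat g(\rho u)=A(u)\int_0^r\cos(\rho t)\omega'(t)dt$. So $g$ is even. Integration by parts bounds this transform by $C\max|A|\,\|\omega\|_{C^m}(1+\rho)^{-(k+p+1)}$, and Fourier inversion gives the $C^k$ bound. □

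**Lemma 9 (An oscillating profile).** *For each $L\ge2$ there is $\omega\in C_c^\infty((0,1))$, orthogonal to all polynomials of degree below $L$, with*
$$|\omega|\le1,\qquad\int\omega^2\ge\frac1{24L},\qquad\|\omega\|_{C^m}\le CL^{2m}.$$

*Proof.* Transplant the Legendre polynomial of degree $L$ to $[1/4,3/4]$ and extend it by zero. The resulting function $\ell$ has $|\ell|\le1$, $\int\ell^2=1/(4L+2)\ge1/(6L)$, and total variation at most $4L$. Let $\omega$ be its convolution with a standard nonnegative mollifier of radius $\rho=1/(192L^2)$. Convolution preserves the vanishing moments and the bound by one. It gives $\|\omega\|_{C^m}\le C\rho^{-m}$. Finally,
$$\|\omega-\ell\|_2^2\le2\|\omega-\ell\|_1\le8L\rho=1/(24L),$$
and the triangle inequality gives the lower bound. □

### B.2 Two estimates for sparse polynomials

**Lemma 10.** *Let $w_1,\dots,w_N\in(0,1)$ be distinct, and let $\rho\ge1$ satisfy $\rho w_i<1$ for all $i$. For each integer $T\ge0$ there are reals $c_0,\dots,c_{N-1}$ with*
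$$w_i^T=\sum_{j<N}c_jw_i^j\quad(i\le N),\qquad \sum_{j<N}|c_j|\le\rho^{-T}\prod_{i\le N}\frac{2\rho}{1-\rho w_i}.$$

*Proof.* The Newton interpolation polynomial of $w^T$ at these nodes is
$$\sum_{j<N}\mathsf h_{T-j}(w_1,\dots,w_{j+1})\prod_{i\le j}(w-w_i),$$
where $\mathsf h_d$ is the complete homogeneous symmetric polynomial, and $\mathsf h_d=0$ for $d<0$. Its generating function gives $\mathsf h_{T-j}(w_1,\dots,w_{j+1})\le\rho^{j-T}\prod_{i\le N}(1-\rho w_i)^{-1}$. The absolute coefficients of the $j$th product sum to at most $2^j$. Now use $\sum_{j<N}(2\rho)^j\le(2\rho)^N$. □

Let $\Lambda=\mathcal B\setminus\{1\}$ and define
$$H(x)=\sqrt x+\sum_{M\in\Lambda}\min\{(x/M)^{1/2},(x/M)^2\}.$$
Then $H(x)\le H(\beta x)\le\beta^2H(x)$ for $\beta\ge1$. Let $\Lambda'$ consist of $\Lambda$ and at most one further integer $M_*\ge2$. Write
$$V(x)=\operatorname{span}\{s^M:M\in\Lambda',\ M\le x\},\qquad\|\varphi\|_b=\max_{[0,b]}|\varphi| .$$
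The term $\sqrt x$ in $H$ covers the extra exponent, so
$$\dim V(x)\le\sum_{M\in\Lambda',\,M\le x}(x/M)^{1/2}\le H(x).\tag{5}$$

**Lemma 11.** *Let $2\le x\le x'$, let $T\ge H(x')$ be an integer, and let $b>0$ and $b'=be^{T/x}$. For every $\varphi\in V(x')$:*

1. $\|\varphi\|_{b'}\le e^{2H(x')}\max_{[b,b']}|\varphi|$.
2. *Some $\varphi_0\in V(x)$ satisfies $\|\varphi-\varphi_0\|_b\le16^{H(x')}2^{-T}\|\varphi\|_{b'}$.*

*Proof.* Put $q=e^{-1/x}$.

For item 1, write $s\in(0,b']$ as $s=\sigma q^d$, with $\sigma\in(qb',b']$ and $d\ge0$ an integer. Apply Lemma 10 with exponent $d$ and $\rho=1$ to the nodes $q^M$, where $M\in\Lambda'$ and $M\le x'$. This gives $\varphi(s)=\sum_{j<N}c_j\varphi(\sigma q^j)$. The points $\sigma q^j$ lie in $[b,b']$, because $N\le T$. Since $1-q^M\ge M/(2x')$ and $\log(4v)\le2\sqrt v$, (5) gives
$$\sum_j|c_j|\le\prod_M\frac{4x'}M\le e^{2H(x')}.$$

For item 2, apply Lemma 10 with exponent $T$ and $\rho=2$ to the nodes $q^M$, where $M\in\Lambda'$ and $x<M\le x'$. If there are none, take $\varphi_0=\varphi$. These nodes are below $1/e$, so $\sum|c_j|\le16^{H(x')}2^{-T}$. The operator
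$$\mathcal S\varphi(s)=\sum_jc_j\,\varphi(sq^{j-T})$$
multiplies each monomial by a scalar, and it fixes $s^M$ for the chosen $M$. Hence $\varphi_0=\varphi-\mathcal S\varphi$ lies in $V(x)$. For $s\le b$ every argument $sq^{j-T}$ is at most $b'$, which gives the bound. □

### B.3 One correction step

**Parameters.** Let $\beta=(1+1/(2D))^{1/2}$, $b_0=P(r/2)$ and $L_0=2\nu$. For a large $x_0$ and $n\ge1$, put
$$x_n=x_0\beta^n,\qquad H_n=H(x_n),\qquad h_n=e^{-6H_n},\qquad T_n=\lceil(4+9D)H_n\rceil,$$
$$b_n=b_{n-1}e^{T_n/x_{n-1}},\qquad L_n=\lceil x_n\rceil L_{n-1}.$$
These choices give
$$16^{H_n}2^{-T_n}\le h_n^D,\qquad h_n^{D+1/2}\le h_{n+1}^D.\tag{6}$$
We also have
$$\sum_n\frac{H_n}{x_n}=\sum_nx_n^{-1/2}+\sum_{M\in\Lambda}\frac1M\sum_n\min\{(M/x_n)^{1/2},\,x_n/M\}.$$
The inner sum is bounded uniformly in $M$ and $x_0$. For each $M$ it tends to zero as $x_0\to\infty$. Since $\sum_\Lambda1/M<\infty$, dominated convergence shows that the whole expression tends to zero. For large $x_0$ we therefore have
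$$\sup_nb_n<P(r),\qquad\sum_nh_n^{1/2}\le\delta/2 .$$
Put $t_n=P^{-1}(b_n)<r$.

Below, $Z$ denotes a factor of at most $\exp(C\log^2x_n)$, which may change from line to line. Constants and fixed powers of $x_n$ and $L_n$ are such factors, because $L_n\le2\nu(2x_n)^n$ and $n\le C\log x_n$. Only finitely many values of $C$ occur, and $H_n\ge\sqrt{x_n}$. We can thus fix $x_0$ so large that every such factor satisfies
$$Z\le h_n^{-1/6}\quad\text{for all }n\ge1.\tag{7}$$

**States and defects.** A *stage-$n$ state* is a finite sum $G_u(t)$ of products as in Lemma 8, with the following properties:

- its degree in $u$ is at most $L_n$;
- it vanishes for $t\ge t_n$;
- $0\le P+G_u\le b_n$ on $[0,t_n]$.

For a polynomial $\varphi$ divisible by $s^2$, define $\Psi$ by $\Psi''(s)=\varphi(s)/s^2$ and $\Psi(0)=\Psi'(0)=0$. The *defect* of a state is the linear functional
$$\Delta_u(\varphi)=\int_0^r\big[\Psi(P+G_u)-\Psi(P+G_{e_2})\big]\,dt .$$
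By (4),
$$M(M-1)\,\Delta_u(s^M)=R_M(e_2)-R_M(u).\tag{8}$$

We will drive the defect to zero on $\Lambda$. At times we also steer it to a prescribed nonzero value at one extra budget. A *side condition for step $n$* is a pair $(M_*,\tau)$. Here $M_*\notin\Lambda$ is an integer with $2\le M_*\le\log x_{n-1}$, and $\tau$ is an even polynomial of degree at most $L_n$ with $\tau(e_2)=0$ and $|\tau|\le r+3$ on the sphere. With a side condition, put $\Lambda'=\Lambda\cup\{M_*\}$ and
$$E_u(\varphi)=\Delta_u(\varphi)-\tau(u)\,[s^{M_*}]\varphi ,$$
where $[s^{M_*}]\varphi$ is the coefficient of $s^{M_*}$. Without one, put $\Lambda'=\Lambda$ and $E_u=\Delta_u$.

**Lemma 12 (Correction).** *Suppose a stage-$(n-1)$ state, with or without a side condition, satisfies*
$$|E_u(\varphi)|\le3h_n^D\|\varphi\|_{b_{n-1}}\qquad\text{for all }u\text{ and }\varphi\in V(x_{n-1}).$$
*Then one can add terms to obtain a stage-$n$ state whose functional $E^+$ satisfies*
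$$|E^+_u(\varphi)|\le h_{n+1}^D\|\varphi\|_{b_n}\qquad\text{for all }u\text{ and }\varphi\in V(x_n).$$
*The added terms change $G$ by at most $h_n$ pointwise, and their lifts have total $C^k$ norm at most $h_n^{1/2}$.*

*Proof.* Write $h=h_n$, $L=L_n$ and $\|\cdot\|=\|\cdot\|_{b_n}$. We use Markov's inequality $\|\varphi'\|_b\le2x^2\|\varphi\|_b/b$ for polynomials of degree at most $x$.

*Step 1: extend the bound to $V(x_n)$.* Let $\varphi\in V(x_n)$. Since $|\varphi(s)|\le s^2\|\varphi''\|_b/2$ on $[0,b]$, we have $|\Delta_u(\varphi)|\le r\|\varphi''\|_{b_{n-1}}$. Also $|[s^{M_*}]\varphi|\le(2x_n^2/b_0)^{M_*}\|\varphi\|_{b_{n-1}}$. Together with Markov's inequality, these give the crude bound $|E_u(\varphi)|\le Z\|\varphi\|_{b_{n-1}}$.

By Lemma 11(2) and (6), some $\varphi_0\in V(x_{n-1})$ has $\|\varphi-\varphi_0\|_{b_{n-1}}\le h^D\|\varphi\|$. Apply the hypothesis to $\varphi_0$ and the crude bound to $\varphi-\varphi_0$. This gives
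$$|E_u(\varphi)|\le Zh^D\|\varphi\|\qquad(\varphi\in V(x_n)).\tag{9}$$

*Step 2: represent the error by point values.* Let $N=\dim V(x_n)\le x_n$. If $N=0$, add nothing. Otherwise choose $s_1,\dots,s_N\in[b_{n-1},b_n]$ to maximize the absolute evaluation determinant of a basis of $V(x_n)$. The maximum is positive, since the basis is linearly independent on this interval. By Cramer's rule, the associated Lagrange basis $\ell_1,\dots,\ell_N$ of $V(x_n)$ is bounded by one on the interval. Lemma 11(1) gives $\|\ell_i\|\le h^{-1/3}$. With $d_i(u)=E_u(\ell_i)$, (9) yields
$$E_u(\varphi)=\sum_id_i(u)\varphi(s_i),\qquad|d_i(u)|\le Zh^{D-1/3}.\tag{10}$$
Each $d_i$ is an even polynomial with $d_i(e_2)=0$. Its degree is at most $L$, because $\deg\Psi\le x_n$ and $G_u$ has degree at most $L_{n-1}$.

*Step 3: add oscillations.* The interval $[t_{n-1},t_n]$ has length at least $c/x_n$, which exceeds $(N+3)h$ by (7). Cut $[t_{n-1}+h,t_n-h]$ into cells of length $h$, discarding any remainder. Assign to each $P^{-1}(s_i)$ in turn the nearest unused cell $J_i$. Then $|P(t)-s_i|\le Zh$ on $J_i$.

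Let $\omega_i$ be the profile of Lemma 9, moved to $J_i$ by an affine change of its argument. Put
$$\gamma=\int\omega_i^2\ge\frac h{24L},\qquad\eta=h^\nu,\qquad\alpha_i(u)=-\frac{s_i^2\,d_i(u)}{\eta\gamma}.$$
By (10) and (7), $|\alpha_i|\le Zh^{\nu+5/3}\le h\eta$. Define
$$G^+_u(t)=G_u(t)+\sum_i\big(\eta+\alpha_i(u)\big)\,\omega_i(t).$$
The added terms have disjoint supports and size at most $2\eta\le h$. On $J_i$, the value of $P$ is at least $ch$ away from both $b_{n-1}$ and $b_n$, and $ch>2\eta$ by (7). Hence $G^+$ is a stage-$n$ state. By Lemmas 8 and 9, the new lifts have total $C^k$ norm at most $CN\eta h^{-m}L^{2m}\le Zh\le h^{1/2}$.

*Step 4: estimate the new error.* Fix $\varphi\in V(x_n)$. For $0\le A\le2\eta$, put $F_i(A)=\int_{J_i}\Psi(P+A\omega_i)\,dt$. The old state vanishes on each $J_i$, and $\alpha_i(e_2)=0$. Therefore
$$E^+_u(\varphi)=E_u(\varphi)+\sum_i\big[F_i(\eta+\alpha_i(u))-F_i(\eta)\big].\tag{11}$$
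By Markov's inequality, the derivatives $\Psi'',\dots,\Psi^{(\nu+2)}$ are bounded by $Z\|\varphi\|$ on $[b_0,b_n]$. Split
$$F_i'(A)=\int\Psi'(P)\,\omega_i\,dt+\int\big[\Psi'(P+A\omega_i)-\Psi'(P)\big]\omega_i\,dt .$$
Since $\nu<L$, the profile $\omega_i$ annihilates the degree-$\nu$ Taylor polynomial of $\Psi'\circ P$ at an endpoint of $J_i$. The first integral is thus at most $Zh^{\nu+2}\|\varphi\|$ in absolute value. In the second, the mean value theorem evaluates $\Psi''$ within $Zh$ of $s_i$. Hence
$$\Big|F_i'(A)-A\gamma\,\frac{\varphi(s_i)}{s_i^2}\Big|\le Z\eta h^2\|\varphi\| .$$

Integrate from $\eta$ to $\eta+\alpha_i$. The main term is
$$\Big(\eta\alpha_i+\frac{\alpha_i^2}2\Big)\gamma\,\frac{\varphi(s_i)}{s_i^2}=-d_i\,\varphi(s_i)\Big(1+\frac{\alpha_i}{2\eta}\Big).$$
Using $|\alpha_i|\le h\eta$ and $\eta|\alpha_i|\le|d_i|/\gamma\le Z|d_i|/h$, we obtain
$$\big|F_i(\eta+\alpha_i)-F_i(\eta)+d_i\,\varphi(s_i)\big|\le Zh\,|d_i|\,\|\varphi\| .$$
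In (11), the terms $-d_i\varphi(s_i)$ cancel $E_u(\varphi)$ by (10). What remains satisfies
$$|E_u^+(\varphi)|\le Zh^{D+2/3}\|\varphi\|\le h^{D+1/2}\|\varphi\|\le h_{n+1}^D\|\varphi\|,$$
by (7) and (6). □

### B.4 Proof of Theorem 2

Write $V_\Lambda(x)$ for $V(x)$ with $\Lambda'=\Lambda$. We build a state at every stage $n$ such that
$$|\Delta_u(\varphi)|\le h_{n+1}^D\|\varphi\|_{b_n}\qquad(\varphi\in V_\Lambda(x_n)).\tag{12}$$
The conclusion of Lemma 12 implies (12) with or without a side condition, because $E_u=\Delta_u$ on $V_\Lambda(x_n)$.

**The initial state.** If $1\in\mathcal B$, start from $G=0$. Otherwise choose $\omega_0\in C_c^\infty((0,r/2))$ with $\int\omega_0=1$ and $\int t\omega_0=0$, and start from $G_u=\eta_0u_1^2\omega_0$. Lemma 8 applies with $L=2$. For small $\eta_0>0$, this is a stage-0 state whose lift has $C^k$ norm at most $\delta/2$. It also satisfies (12), since $V_\Lambda(x_0)$ is finite-dimensional.

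**Excluding one budget.** There are infinitely many integers $M_*\ge2$ outside $\mathcal B$. We treat them in increasing order. For the current $M_*$, apply Lemma 12 without a side condition until the stage $n$ satisfies $\log x_n\ge M_*$.

Let $\Theta$ be $s^{M_*}$ minus a best approximation to it from $V_\Lambda(x_n)$ in the norm $\|\cdot\|=\|\cdot\|_{b_n}$. Every $\varphi\in V_\Lambda(x_n)+\mathbb Rs^{M_*}$ can be written as
$$\varphi=\lambda\Theta+\varphi_0,\qquad\lambda=[s^{M_*}]\varphi,\quad\varphi_0\in V_\Lambda(x_n).$$
Best approximation gives $|\lambda|\,\|\Theta\|\le\|\varphi\|$, and hence $\|\varphi_0\|\le2\|\varphi\|$. Using the current defect, set
$$\tau(u)=\Delta_u(\Theta)+\zeta u_1^2,$$
with $\zeta\in\{0,\ h_{n+1}^D\|\Theta\|\}$ chosen so that $\tau(u_*)\neq0$ for some unit $u_*$. By (12),
$$|E_u(\varphi)|=|\Delta_u(\varphi_0)-\lambda\zeta u_1^2|\le3h_{n+1}^D\|\varphi\| .$$
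Taking $\varphi=s^{M_*}$ shows that $|\tau|\le r+3$. The polynomial $\tau$ is even, vanishes at $e_2$, and has degree at most $L_{n+1}$. So $(M_*,\tau)$ is a side condition for step $n+1$ and for every later step, and the hypothesis of Lemma 12 holds.

Apply Lemma 12 repeatedly with this fixed side condition. Stop at a stage $n'>n$ with
$$h_{n'+1}^D+2r\sum_{j>n'}h_j<|\tau(u_*)| .$$
At that stage, $\Delta_{u_*}(s^{M_*})$ is within $h_{n'+1}^D$ of $\tau(u_*)$. A later step $j$ changes it by at most $2rh_j$, because $|\Psi'|\le1$ on $[0,1]$ for $\varphi=s^{M_*}$. Its limit is therefore nonzero, whatever the later steps are. Drop the side condition and pass to the next $M_*$.

**The limit.** The sum of all lifts converges in $C^k$ to an even function $g$ with $\|g\|_{C^k}\le\delta$. It is supported in the ball of radius $r$ and has zero mass and zero second moments. Thus $f_0+g$ is a whitened density. Under it, $|u^\top X|$ has distribution function $P+G_u$, where $G$ is the uniform limit of the states.

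For $M\in\Lambda$, letting $n\to\infty$ in (12) gives $\Delta_u(s^M)=0$ for every $u$. By (8), $R_M$ is constant on the sphere. For $M\ge2$ outside $\mathcal B$, the limiting defect is nonzero at some $u_*$, so $R_M$ is not constant.

Finally, every term added by Lemma 12 has zero integral in $t$. By (4), $R_1(u)$ is constant if $1\in\mathcal B$, and equals a constant minus $\eta_0u_1^2$ otherwise. Hence $\kappa_M=1$ exactly when $M\in\mathcal B$. □

## C The exact quantitative converse

**The bounds.** Write $\kappa=\kappa_R$. Every feasible point for a unit target has Euclidean norm at least one, which gives $\kappa\le C_R$. For unit $u,v$ at an angle $\alpha<\pi/2$, the point $v/\cos\alpha$ is feasible for the target $u$. Hence
$$R(v)\ge\kappa^{-1}R(u)\cos\alpha.\tag{13}$$
Conversely, if (13) holds with some constant $\kappa$ for all such pairs, then $\kappa_R\le\kappa$.

Let $u_0$ maximize $R$ on the sphere, and let $w$ be a subgradient of $R$ at $u_0$. Then $w^\top u_0=R(u_0)$, and $w^\top z\le R(z)\le R(u_0)\|z\|_2$ for all $z$. This forces $w=R(u_0)u_0$. So at $u=u_0$, inequality (13) holds without the factor $\kappa^{-1}$.

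By evenness, some minimizer lies within angle $\pi/2$ of $u_0$. Divide the connecting arc into $N\ge2$ equal steps. Use the improved inequality on the first step and (13) on the others. This gives
$$\min_{\|u\|_2=1}R(u)\ge\kappa^{1-N}\cos^N(\pi/2N)\,R(u_0),$$
and therefore $C_R\le\Gamma(\kappa)$.

**An extremal norm.** For $\kappa=1$ take the Euclidean norm. For $\kappa>1$ put
$$\rho(\alpha)=\max_{N\ge1}\ \kappa^{1-N}\cos^N(\alpha/N)\qquad(|\alpha|\le\pi/2),$$
and extend $\rho$ with period $\pi$. Since $\rho\ge1/(2\kappa)$, only finitely many terms matter. On $(-\pi/2,\pi/2)$, each function $y=\cos^N(\alpha/N)$ satisfies
$$y''+y=(1-1/N)\cos^{N-2}(\alpha/N)\ge0.$$
The derivative of $\rho$ can only jump upward, both where the maximizing term changes and at $\pm\pi/2$. Thus $\rho''+\rho\ge0$ as a distribution, and the positively homogeneous extension of $\rho$ is a norm $R_0$ on $\mathbb R^2$. This norm is even in each coordinate, and hence nondecreasing in their absolute values. So
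$$R(z)=R_0\big(z_1,\|(z_2,\dots,z_p)\|_2\big)$$
is a norm on $\mathbb R^p$. For unit $u$ we have $R(u)=\rho(\alpha_u)$, where $\alpha_u\in[0,\pi/2]$ is the angle between $u$ and the line $\mathbb Re_1$.

Let $u,v$ be unit vectors at an angle $\alpha<\pi/2$, and let $N$ attain the maximum at $\alpha_u$. Since $\alpha_v\le\alpha_u+\alpha$ and $\log\cos$ is concave,
$$R(v)\ge\kappa^{-N}\cos^{N+1}\Big(\frac{\alpha_u+\alpha}{N+1}\Big)\ge\kappa^{-N}\cos^N\Big(\frac{\alpha_u}N\Big)\cos\alpha=\kappa^{-1}R(u)\cos\alpha .$$
Hence $\kappa_R\le\kappa$. Also $C_R=\rho(0)/\rho(\pi/2)=\Gamma(\kappa)$. The infimum defining $\Gamma$ is attained at every argument above one, so $\Gamma$ is strictly increasing. The bound $C_R\le\Gamma(\kappa_R)$ now gives $\kappa_R=\kappa$.

**Realization by whitened laws.** Fix $M$ and let $p=2$. Symmetric polygons are sums of segments. So every planar norm is a uniform limit, on the circle, of norms $\tilde R(z)=\sum_j|v_j^\top z|$.

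We may assume that $\sum_jw_jv_jv_j^\top$ is a multiple of $I$ for some weights $w_j>0$. To arrange this, give the original vectors weight one. If the two eigenvalues of their sum differ, append an arbitrarily short eigenvector for the smaller eigenvalue, with the weight that closes the gap.

For small $t>0$ put $q_j=t/w_j$ and $q=\sum_jq_j$. Let $X=\pm v_j/q_j$ with probability $q_j/2$ for each sign, and let $X=0$ otherwise. Its covariance is a multiple of $I$, and its risk $R_1$ equals $\tilde R$. The maximum of $M$ absolute responses is at most their sum, with equality when only one probe is nonzero. Therefore
$$M(1-q)^{M-1}\tilde R\le R_M\le M\tilde R .$$
A dilation whitens $X$ and changes neither $\kappa_M$ nor $C_M$. Both ratios are continuous under uniform convergence of norms on the circle. Letting $t\to0$, and then letting $\tilde R$ tend to the extremal norm, completes the proof of Theorem 4. □
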